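\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\LIM}{LIM}

\title{Universality, the Perceptron and RKHS Embedding of Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sriperumbudur, Fukumizu and Lanckriet showed that a kernel is $c$-, $cc$-, $c_0$- or $c_b$-universal exactly when it embeds a corresponding space of signed measures, or of finitely additive set functions, injectively into its reproducing kernel Hilbert space (RKHS). The existing proofs quote the Hahn-Banach theorem together with a description of the dual of each target space.

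In this paper, we prove all four statements by one direct argument that quotes neither. If a function cannot be approximated, a perceptron iteration aimed at it runs forever, and a single telescoping inequality shows that the signed averages of the visited points have a nonzero limit whose embedding is zero. The construction of the limit is included in full. We also show that the theorem implies the Riesz representation theorem on compact metric spaces, so that the existing proofs owe their brevity to a citation that carries the measure-theoretic work.
\end{abstract}

\section{Introduction}\label{sec:intro}
Kernel methods represent a function on a space $X$ by a finite sum $\sum_j c_jk(\cdot,x_j)$, where $k$ is the reproducing kernel of a Hilbert space $\cH$ \citep{Aronszajn}. They represent a measure in the same space through the embedding
\begin{equation}\label{eq:embed}
\mu\mapsto\int_X k(\cdot,x)\,d\mu(x).
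\end{equation}
Each representation raises a question about the kernel. The first is whether the sums approximate every continuous target, in which case $k$ is called \emph{universal} \citep{Steinwart}. The second is whether (\ref{eq:embed}) is injective. The main theorem of \citet[Theorem 6]{SFL} says that the two questions have the same answer for four notions of universality. It is restated below as Theorem~\ref{thm:main}.

Section~\ref{sub:c1} reviews the earlier proofs and outlines ours. Section~\ref{sub:c2} explains in what sense ours is simpler.

\subsection{Contribution 1: A proof by iteration in place of duality}\label{sub:c1}
\textbf{The duality proof:} Every earlier proof known to us has the same form. If $\cH$ is not dense, the Hahn-Banach theorem supplies a nonzero functional that vanishes on $\cH$, and a representation theorem turns this functional into a measure. \citet{SFL} quote three such theorems: the Riesz theorem for $C_0(X)$, that of \citet{Hewitt} for $C(X)$, and \citet[Theorem IV.6.2]{DS} for $C_b(X)$. Closely related criteria had been obtained by \citet[Proposition 1]{MXZ} and \citet{Carmeli}. The most economical formulations we know are those of \citet{SGS}, who treat an abstract locally convex function space and its dual, and \citet[Section 3.2]{SZ}, who identify (\ref{eq:embed}) with the adjoint of the inclusion $\cH\to C_0(X)$. Both still need a representation theorem to reach a statement about measures.

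\medskip\noindent
\textbf{The present proof:} Normalize so that $k(x,x)\le1$, fix a target $g$, and start from $f_0=0$. Whenever $|g-f_{n-1}|$ exceeds $1$ at some point $x_n$, let $s_n$ be the sign of $g-f_{n-1}$ there and put $f_n=f_{n-1}+s_nk(\cdot,x_n)$. Expanding a square gives
\[
n+\|f_n\|_\cH^2\;\le\;2\sum_{j=1}^n s_jg(x_j)\;\le\;2n\sup|g|.
\]
So the measure $\frac1n\sum_{j\le n}s_j\delta_{x_j}$ integrates $g$ to at least $\frac12$, while its embedding $f_n/n$ has norm $O(n^{-1/2})$. If the iteration never stops, a limit of these measures shows that (\ref{eq:embed}) is not injective. One lemma constructs the limit in all four cases.

\medskip\noindent
\textbf{Origin of the ideas:} The update and the expansion of the square come from the analysis of the perceptron \citep{Block,Novikoff}, whose kernel form is due to \citet{ABR}. Averaging the points visited by such an iteration is the principle of kernel herding \citep{CWS}. The closest work we know is that of \citet{RP}. For a finite labeled sample, they give a perceptron-type algorithm that returns either a separating function in $\cH$ or weights whose embedding is nearly zero. Our limit measure is built by the classical passage from a content to a regular measure (\citealp[Section 53]{Halmos}; see also the proof of \citealp[Theorem IV.6.2]{DS}). Ultrafilters and nonstandard limits were used to construct measures by \citet{Garling73,Garling86} and \citet{Loeb}. None of these devices is new. Our contribution is the observation that together they prove Theorem~\ref{thm:main} directly, which we have not seen elsewhere.

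\subsection{Contribution 2: Relation to the Riesz representation theorem}\label{sub:c2}
If its citations are regarded as free, the duality proof takes a few lines, and ours is longer on the page. However, Section~\ref{sec:riesz} shows that the Riesz theorem for compact metric spaces follows in a few lines from Theorem~\ref{thm:main}(a). To cite it is thus to cite the hard part of the statement, and the arguments should be compared with that part included.

The functional supplied by the Hahn-Banach theorem has no sign and is defined only on continuous functions. Before a measure can be built, it must be decomposed into positive parts and made to act on sets, through partitions of unity or a further extension. The averages produced by the iteration need no such preparation, as they come with signs attached and act on all bounded functions. Table~\ref{tab} lists the steps.

\begin{table}[ht]
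\centering\small
\begin{tabular}{lll}
\hline
Step & Duality proof & This paper\\
\hline
Find an obstruction to density & Hahn-Banach theorem & inequality (\ref{eq:key})\\
Reduce to positive functionals & Jordan-type decomposition & sort the points by sign\\
Pass from functions to sets & partitions of unity, or extension & count visits to the set\\
Make the set function regular & inside the quoted theorems & Lemma~\ref{lem:measure}, once\\
\hline
\end{tabular}
\caption{The steps in proving that injectivity implies universality. The saving is in the first three rows. The last step is common to both approaches.}\label{tab}
\end{table}

Beyond the basic properties of an RKHS and of the integral, the proof quotes three facts: Urysohn's lemma, Carath\'eodory's theorem on measurable sets, and the existence of a free ultrafilter on $\mathbb{N}$.

\section{Definitions \& Notation}\label{sec:notation}
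All functions are real-valued. We write $C(X)$, $C_b(X)$ and $C_0(X)$ for the continuous functions, the bounded ones, and those vanishing at infinity, and $\|\cdot\|_u$ for the uniform norm. LCH stands for locally compact Hausdorff.

\medskip\noindent
\textbf{Kernels:} The space $\cH_0:=\operatorname{span}\{k(\cdot,y):y\in X\}$ is dense in $\cH$, and $f(y)=\langle f,k(\cdot,y)\rangle_\cH$ gives $|f(y)|\le\|f\|_\cH\sqrt{k(y,y)}$. For bounded $k$, the spaces $\cH$ and $\cH_0$ therefore have the same uniform closure.

\medskip\noindent
\textbf{Measures and set functions:} We treat two settings together. In each, a space $Z$ carries a family of sets $\cK$, a space of functions $F$ and a space of set functions $M$.
\begin{itemize}
\item[($S_1$)] $Z$ is LCH, $\cK$ consists of the compact sets, $F=C_0(Z)$, and $M=M_b(Z)$ consists of the regular (that is, Radon) finite signed Borel measures.
\item[($S_2$)] $Z$ is normal, $\cK$ consists of the closed sets, $F=C_b(Z)$, and $M=M_{rba}(Z)$ consists of the regular, bounded, finitely additive set functions on the field generated by the closed sets.
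\end{itemize}
Here $\mu$ is \emph{regular} if, for each $A$ in its domain and each $\delta>0$, there is $K\in\cK$ with $K\subset A$ and $|\mu|(A\setminus K)<\delta$, where $|\mu|$ is the total variation. Applying this to $Z\setminus A$ as well gives the familiar two-sided form: $K\subset A\subset U$ with $K\in\cK$, $U$ open and $|\mu|(U\setminus K)$ arbitrarily small. In both settings $M$ is a vector space. Each $f\in F$ is a uniform limit of step functions on its level sets, which defines $\int f\,d\mu$, and $|\int f\,d\mu|\le\|f\|_u|\mu|(Z)$.

For LCH $X$, the compactly supported members of $M_b(X)$ form $M_{bc}(X)$. A Radon measure is concentrated on its support, so these are exactly the extensions by zero of members of $M_b(Z)$, with $Z\subset X$ compact.

\medskip\noindent
\textbf{Separation:} In both settings, the members of $\cK$ are closed, $\cK$ is stable under finite unions and under taking closed subsets, and two disjoint members of $\cK$ have disjoint open neighborhoods. Also $\{f\ge t\}\in\cK$ for $f\in F$ and $t>0$. \emph{Urysohn's lemma} \citep[4.15 and 4.32]{Folland} states that if $K\in\cK$ lies in an open set $U$, then $\one_K\le f\le\one_U$ for some $f\in F$.

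\medskip\noindent
\textbf{The embedding:} The image of $\mu$ in (\ref{eq:embed}) is the function $y\mapsto\int k(y,x)\,d\mu(x)$. By linearity, the embedding is injective precisely when this function is identically zero only for $\mu=0$.

\medskip\noindent
\textbf{Generalized limit:} $\LIM$ denotes the limit along a fixed free ultrafilter on $\mathbb{N}$. It is defined for every bounded real sequence, is linear, preserves weak inequalities, and agrees with the ordinary limit when that exists.

\section{Characterization of Universal Kernels}\label{sec:main}
This section contains the whole proof. We first recall the four notions, in the terminology of \citet{SFL}.

\begin{definition}[Universal kernels]
A kernel $k$ on $X$ is called \emph{$c$-universal} (for compact $X$), \emph{$c_0$-universal} or \emph{$c_b$-universal} if $\cH$ is a uniformly dense subspace of $C(X)$, $C_0(X)$ or $C_b(X)$, respectively. It is called \emph{$cc$-universal} if, for every compact $Z\subset X$, the space of restrictions $\cH|_Z$ is uniformly dense in $C(Z)$.
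\end{definition}

\subsection{Main results}
We use Carath\'eodory's theorem in the following form \citep[Lemma III.5.2 and Theorem III.5.4]{DS}. Its finitely additive half is checked in Appendix A.

\begin{theorem}[Carath\'eodory]\label{thm:car}
Let $\mu:2^Z\to[0,\infty)$ be monotone and finitely subadditive, with $\mu(\emptyset)=0$. Call $E$ measurable if $\mu(A)\ge\mu(A\cap E)+\mu(A\setminus E)$ for all $A\subset Z$. The measurable sets form a field on which $\mu$ is finitely additive. If $\mu$ is countably subadditive, they form a $\sigma$-field on which $\mu$ is countably additive.
\end{theorem}

The next lemma will be applied to limits of averages. Its proof is short because the functional is already positive and already defined on indicators.

\begin{lemma}\label{lem:measure}
In either setting, let $L$ be a positive linear functional on the space of all bounded functions on $Z$. Then some $\mu\in M$ satisfies $\int f\,d\mu=L(f)$ for all $f\in F$.
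\end{lemma}

\begin{proof}
Throughout, $K,K'$ denote members of $\cK$ and $U,V$ denote open sets. Put
\[
\lambda(A):=L(\one_A),\qquad \rho(U):=\sup_{K\subset U}\lambda(K),\qquad \mu(A):=\inf_{U\supset A}\rho(U).
\]
All three are monotone and vanish on $\emptyset$, $\lambda$ is finitely additive, and
\begin{equation}\label{eq:sandwich}
\mu(U)=\rho(U)\le\lambda(U),\qquad \mu(K)\ge\lambda(K).
\end{equation}

\emph{Subadditivity.} Let $K\subset U\cup V$. The disjoint sets $K\setminus U$ and $K\setminus V$ have disjoint open neighborhoods $W_1$ and $W_2$. Then $K$ is the union of $K\setminus W_1\subset U$ and $K\setminus W_2\subset V$, so $\lambda(K)\le\rho(U)+\rho(V)$. Hence $\rho$, and with it $\mu$, is finitely subadditive. In ($S_1$), every open cover of $K$ has a finite subcover, so $\rho$, and with it $\mu$, is countably subadditive.

\emph{Every open $U$ is measurable.} Let $A\subset V$ and $K\subset V\cap U$. Each $K'\subset V\setminus K$ satisfies $\lambda(K)+\lambda(K')=\lambda(K\cup K')\le\rho(V)$. As $V\setminus K$ is open and contains $A\setminus U$, we get $\lambda(K)+\mu(A\setminus U)\le\rho(V)$. The supremum over $K$ gives $\mu(A\cap U)+\mu(A\setminus U)\le\rho(V)$, and we take the infimum over $V$. By Theorem~\ref{thm:car}, $\mu$ restricts to a finite Borel measure in ($S_1$), and to a bounded additive function on the field generated by the closed sets in ($S_2$).

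\emph{Regularity.} Let $A$ be measurable and $\delta>0$. By (\ref{eq:sandwich}), $\mu(Z)\le\sup_K\mu(K)$, so $\mu(Z\setminus K)<\delta$ for some $K$. By the definition of $\mu(Z\setminus A)$, some $U\supset Z\setminus A$ has $\mu(U\cap A)<\delta$. Then $K':=K\setminus U$ lies in $A$ and $\mu(A\setminus K')<2\delta$. Thus $\mu\in M$.

\emph{Integrals.} It suffices to consider $0\le f\in F$. For $\delta>0$, the finite sums
\[
\varphi:=\delta\sum_{i\ge1}\one_{\{f>i\delta\}},\qquad \psi:=\delta\sum_{i\ge1}\one_{\{f\ge i\delta\}}
\]
are uniformly within $\delta$ of $f$. By (\ref{eq:sandwich}), $\int\varphi\,d\mu\le L(\varphi)$ and $\int\psi\,d\mu\ge L(\psi)$. Since $|L(h)|\le L(1)\|h\|_u$ for bounded $h$, letting $\delta\to0$ gives $\int f\,d\mu=L(f)$.
\end{proof}

\begin{theorem}[\citealp{SFL}]\label{thm:main}
In each of the following cases, $k$ is universal in the stated sense if and only if the embedding (\ref{eq:embed}) is injective on the stated space.
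\begin{itemize}
\item[(a)] $X$ is compact Hausdorff and $k$ is continuous: $c$-universality and $M_b(X)$.
\item[(b)] $X$ is LCH and $k\in C_b(X\times X)$: $cc$-universality and $M_{bc}(X)$.
\item[(c)] $X$ is LCH, $k$ is bounded and $k(\cdot,x)\in C_0(X)$ for all $x$: $c_0$-universality and $M_b(X)$.
\item[(d)] $X$ is normal and $k$ is bounded and continuous: $c_b$-universality and $M_{rba}(X)$.
\end{itemize}
\end{theorem}

\begin{proof}
The kernel is bounded in every case, so after scaling we may assume $k(x,x)\le1$. Take $Z=X$ in setting ($S_1$) for (a) and (c), and $Z=X$ in setting ($S_2$) for (d). For (b), let $Z$ range over the compact subsets of $X$, in setting ($S_1$). In all cases $\cH_0|_Z\subset F$, and it suffices to show that $\cH_0|_Z$ is dense in $F$ if and only if $\mu=0$ is the only member of $M$ with
\begin{equation}\label{eq:null}
\int_Z k(y,x)\,d\mu(x)=0\quad\text{for all }y\in X.
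\end{equation}

($\Rightarrow$) If (\ref{eq:null}) holds, then $\int f\,d\mu=0$ for $f\in\cH_0|_Z$, and by density for all $f\in F$. Given $A$ in the domain of $\mu$ and $\delta>0$, choose $K\in\cK$ and an open $U$ with $K\subset A\subset U$ and $|\mu|(U\setminus K)<\delta$. For $f\in F$ with $\one_K\le f\le\one_U$, we have $|\mu(A)|=|\int(\one_A-f)\,d\mu|<\delta$. Hence $\mu=0$.

($\Leftarrow$) Suppose the subspace $\cH_0|_Z$ is not dense. By scaling a function outside its closure, we obtain $g\in F$ with $\sup_Z|g-f|>1$ for all $f\in\cH_0$. Starting from $f_0:=0$, we can therefore choose, for every $n\ge1$, a point $x_n\in Z$ and a sign $s_n=\pm1$, and define $f_n\in\cH_0$, so that
\begin{equation}\label{eq:iter}
s_n\bigl(g(x_n)-f_{n-1}(x_n)\bigr)>1,\qquad f_n:=f_{n-1}+s_nk(\cdot,x_n).
\end{equation}
By the reproducing property,
\[
\|f_n\|_\cH^2-\|f_{n-1}\|_\cH^2=2s_nf_{n-1}(x_n)+k(x_n,x_n)\le2s_ng(x_n)-1,
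\]
and summing gives
\begin{equation}\label{eq:key}
n+\|f_n\|_\cH^2\;\le\;2\sum_{j=1}^ns_jg(x_j)\;\le\;2n\|g\|_u.
\end{equation}
Apply Lemma~\ref{lem:measure} to the two positive functionals $L_\pm(h):=\LIM_n\frac1n\sum_{j\le n,\;s_j=\pm1}h(x_j)$ and subtract. This yields $\mu\in M$ with
\[
\int_Z h\,d\mu=\LIM_n\frac1n\sum_{j=1}^ns_jh(x_j),\qquad h\in F.
\]
For $h=g$, the right side is at least $\frac12$ by (\ref{eq:key}), so $\mu\ne0$. For $h=k(y,\cdot)|_Z$ with $y\in X$, it equals $\LIM_nf_n(y)/n$. This is zero, because $|f_n(y)|\le\|f_n\|_\cH\le\sqrt{2n\|g\|_u}$ by (\ref{eq:key}). So $\mu$ is a nonzero solution of (\ref{eq:null}).
\end{proof}

\begin{remark}\label{rem}
(a) The proof also produces the approximants. Let $k(x,x)\le1$, let the embedding be injective, and fix $g\in F$ and $\epsilon>0$. Start from $f=0$. While some $x\in Z$ has $|g(x)-f(x)|>\epsilon$, add $\epsilon\operatorname{sign}(g(x)-f(x))\,k(\cdot,x)$ to $f$. Up to the factor $\epsilon$, this is (\ref{eq:iter}) for the target $g/\epsilon$, and an infinite run would give a nonzero solution of (\ref{eq:null}). The procedure therefore stops, however the points are chosen, and then $\sup_Z|g-f|\le\epsilon$.

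(b) Only scalar integrals occur. In particular, (d) needs no interchange of an inner product with an $\cH$-valued integral against a finitely additive set function, an integral whose handling \citet[Remark 7(e)]{SFL} regard as unclear.
\end{remark}

\section{Riesz Representation and Universality}\label{sec:riesz}
Most of Section~\ref{sec:main} is taken up by the construction of a measure. The following result shows that this work belongs to the statement: any proof of Theorem~\ref{thm:main}(a) becomes a proof of the Riesz theorem on compact metric spaces after one more paragraph. Nothing in Section~\ref{sec:main} depends on it.

\begin{proposition}\label{pro:riesz}
Let $X$ be a compact metric space. Theorem~\ref{thm:main}(a) implies that every bounded linear functional $T$ on $C(X)$ is integration against a member of $M_b(X)$.
\end{proposition}

\begin{proof}
Assume $T\ne0$. As $C(X)$ is separable, the unit ball of $\ker T$ contains a dense sequence $(\phi_j)_{j\ge1}$. The uniformly convergent series $k(x,y):=\sum_j2^{-j}\phi_j(x)\phi_j(y)$ defines a continuous kernel with $\cH_0\subset\ker T$, so $k$ is not $c$-universal. Theorem~\ref{thm:main}(a) gives $0\ne\mu\in M_b(X)$ with zero embedding. Then
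\[
0=\int\!\!\int k(y,x)\,d\mu(x)\,d\mu(y)=\sum_j2^{-j}\Bigl(\int\phi_j\,d\mu\Bigr)^2.
\]
Hence $f\mapsto\int f\,d\mu$ vanishes on $\ker T$ and equals $cT$ for some $c\in\mathbb{R}$. Since $\mu\ne0$, regularity and Urysohn's lemma give $c\ne0$, as in the ($\Rightarrow$) step above. Thus $\mu/c$ represents $T$.
\end{proof}

\begin{remark}
Part (d) likewise contains a form of generalized limit. On the discrete space $\mathbb{N}$, the kernel $k(x,y)=\one_{\{x=y\}}$ has $\cH=\ell^2$, which is not dense in $\ell^\infty$. So (d) asserts the existence of a nonzero bounded additive set function on $2^{\mathbb{N}}$ that vanishes on finite sets, such as $A\mapsto\LIM_n\one_A(n)$. We do not claim that our proof needs less of the axiom of choice than the duality proof.
\end{remark}

\section{Conclusions \& Discussion}
We have proved the four characterizations of \citet{SFL} under their original hypotheses, with no assumption of metrizability or separability. The kernel enters through the single inequality (\ref{eq:key}), and the measure that obstructs universality is a limit of signed averages of the points at which the iteration errs.

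The argument replaces separation in a locally convex space by the expansion of a square, and so it depends on positive definiteness. The duality argument does not, and it also applies to other target spaces, such as spaces of differentiable functions \citep{SGS}. We have not considered those targets, nor the $L_p$-universality of unbounded kernels studied by \citet{CKS}.

\section*{Appendix A. Supplementary Results}
Theorem~\ref{thm:car} is most often stated for outer measures \citep[Theorem 1.11]{Folland}, so we record the standard verification of its finitely additive half. The empty set is measurable, and the definition is symmetric in $E$ and $Z\setminus E$. If $E$ and $E'$ are measurable, then for every $A$,
\begin{align*}
\mu(A)&\ge\mu(A\cap E)+\mu\bigl((A\setminus E)\cap E'\bigr)+\mu\bigl(A\setminus(E\cup E')\bigr)\\
&\ge\mu\bigl(A\cap(E\cup E')\bigr)+\mu\bigl(A\setminus(E\cup E')\bigr),
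\end{align*}
so $E\cup E'$ is measurable. If they are also disjoint, testing $E$ against $A=E\cup E'$ gives $\mu(E\cup E')\ge\mu(E)+\mu(E')$, and subadditivity gives equality.

\end{document}
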